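# Geman–McClure IRLS for Point Cloud Registration: Sharp Worst-Case Exponents under a Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) is a standard way to align two point clouds in the presence of outliers. From their theory of block coordinate descent on manifolds, Peng and Vidal derived that it reaches gradient norm $O(T^{-1/2})$ within $T$ iterations. We determine how far this exponent can be improved for the Geman–McClure loss of unit scale. The objective is averaged over the points, the source points have second moment at most one, and the worst case is taken over the number of points, the data and the initialization. The worst-case rate is then $T^{-4/7+o(1)}$ for rigid motions of $\mathbb R^3$ and $T^{-3/5+o(1)}$ for rotations of $\mathbb R^3$. In every dimension four or higher it is $T^{-1/2+o(1)}$. In dimension three we also determine the exponents under a bound on the $p$-th moment, for every $p\ge2$.

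## 1 Introduction

Given pairs of points $(a_i,b_i)\in\mathbb R^D\times\mathbb R^D$, we study the problem

$$\min_{x=(R,t)\in\mathcal C} f(x),\qquad f(x):=\frac1m\sum_{i=1}^m\frac{|v_i(x)|^2}{1+|v_i(x)|^2},\qquad v_i(x):=b_i-Ra_i-t. \tag{1}$$

The set $\mathcal C$ is either $\mathrm{SE}(D)=\mathrm{SO}(D)\times\mathbb R^D$, or $\mathrm{SO}(D)$ with $t$ fixed at zero. The usual method for (1) is the following.

> **Algorithm 1: IRLS with the Geman–McClure loss**
>
> Choose $x^0\in\mathcal C$. For $k=0,1,\dots$:
>
> 1. Set $w_i^k=(1+|v_i(x^k)|^2)^{-2}$ for every $i$.
> 2. Choose $x^{k+1}\in\operatorname{argmin}_{x\in\mathcal C}\sum_i w_i^k|v_i(x)|^2$.

This is block exact minimization of $F(x,w)=\frac1m\sum_i\big(w_i|v_i(x)|^2+(\sqrt{w_i}-1)^2\big)$; see [2]. At $(x^k,w^k)$, the Riemannian gradient of $F$ has the same norm as the Riemannian gradient $\widetilde\nabla f(x^k)$. Peng and Vidal [1, Theorem 4 and Example 23] obtain the rate $O(T^{-1/2})$ for this quantity. Their argument uses little about the form of (1), which leaves open whether the rate is attained.

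To make the question precise, fix $p\ge2$ and consider data satisfying

$$\frac1m\sum_{i=1}^m|a_i|^p\le1. \tag{2}$$

The targets $b_i$ are arbitrary. Let $N_{\mathcal C,p}(\varepsilon)$ be the supremum of the first index $k$ with $|\widetilde\nabla f(x^k)|\le\varepsilon$, taken over all $m$, all data satisfying (2), and all runs of Algorithm 1. The rate of [1] corresponds to $N_{\mathcal C,2}(\varepsilon)=O(\varepsilon^{-2})$.

Section 2 gives examples, Section 3 discusses earlier work, and Section 4 summarizes the results. After the background in Section 5, upper bounds are stated in Section 6 and lower bounds in Section 7. All proofs are in the appendix.

## 2 Examples

**Example 1 (Point Cloud Registration).** The case $\mathcal C=\mathrm{SE}(3)$ combines Examples 12 and 14 of [1]. The same loss underlies fast global registration [3].

**Example 2 (Rotation Search).** The case $\mathcal C=\mathrm{SO}(D)$ arises when the translation is known. It can also be embedded in registration. Add the pair $(-a_i,-b_i)$ for every $i$ and start from $t=0$. Opposite pairs receive equal weights, so both weighted centroids vanish and $t$ stays zero. Hence

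$$N_{\mathrm{SO}(D),p}(\varepsilon)\le N_{\mathrm{SE}(D),p}(\varepsilon). \tag{3}$$

**Example 3 (Block Lipschitz Smoothness).** The Euclidean gradient of $F$ in $x$ is Lipschitz, uniformly over $w\in[0,1]^m$, with optimal constant

$$L=2\lambda_{\max}\Big(\frac1m\sum_i[a_i;1][a_i;1]^\top\Big).$$

Up to factors depending on $D$, this equals $1+\frac1m\sum_i|a_i|^2$. Thus (2) with $p=2$ is the normalization of the block smoothness assumption in [1]. Larger values of $p$ describe source clouds with lighter tails.

## 3 Prior Art on IRLS and Worst-Case Rates

**IRLS, Recovery Guarantees.** Linear convergence is known for variants of IRLS in robust regression [4, 5] and robust subspace recovery [6]. These results use other losses, together with assumptions under which a ground truth can be recovered.

**IRLS, Arbitrary Data.** Aftab and Hartley [7] proved asymptotic convergence for a class of robust losses. Peng and Vidal [1] gave the global rate above, and Li, Balzano, Needell and Lyu [8] obtained complexity $\widetilde O(\varepsilon^{-2})$ for Riemannian block majorization-minimization. We know of no earlier bound for (1) with exponent below $2$ that is uniform in the data, and of no earlier matching lower bound.

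**General Objectives, Lower Bounds.** The exponent $2$ is sharp for steepest descent [9], for first-order methods in high dimension [10], and for the difference-of-convex algorithm (see [11]). Recent preprints [12, 13] give recursive lower bound constructions in fixed dimension. In all of these works the objective can be chosen freely within a smoothness class. In (1), only the points can be chosen, and they determine the step as well as the objective.

**Critical Values.** Our upper bounds use Yomdin's quantitative Sard theorem [14]. The nested structure of our hard instances goes back to Whitney [15]; see [16] for a use of Whitney's idea in optimization. We also use an oscillating valley of the kind found in Nesterov's Chebyshev–Rosenbrock function [17].

## 4 Our Contribution

We prove that $N_{\mathcal C,p}(\varepsilon)=\varepsilon^{-e+o(1)}$, with the exponent $e$ given below.

| $\mathcal C$ | $e$ for $p\ge2$ | $e$ for $p=2$ | Rate for $p=2$ |
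|---|---|---|---|
| $\mathrm{SE}(3)$ | $1+\frac3{p+2}$ | $7/4$ | $T^{-4/7+o(1)}$ |
| $\mathrm{SO}(3)$ | $1+\frac2{p+1}$ | $5/3$ | $T^{-3/5+o(1)}$ |
| $\mathrm{SE}(D)$ or $\mathrm{SO}(D)$, $D\ge4$ | not determined for $p>2$ | $2$ | $T^{-1/2+o(1)}$ |

- (*Improvement*) In dimension three, the unmodified algorithm is polynomially faster than the guarantee of [1]. This needs only (2), with no assumption on the outliers or the initialization.
- (*Sharpness*) The improved exponents are attained by finite point clouds. These depend on $\varepsilon$, and their size is unrestricted.
- (*Dimension*) From dimension four on, the exponent of [1] is optimal under the second moment bound.

## 5 Technical Background

**Notations.** We use the Euclidean norm for vectors and the Frobenius norm for matrices. Put $\langle v\rangle=(1+|v|^2)^{1/2}$ and $\kappa(v)=\langle v\rangle^{-2}$. For a finite positive measure $\mu$ on pairs $(a,b)$, write $v=b-Ra-t$ and

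$$f_\mu(x)=\int(1-\kappa(v))\,d\mu .$$

Algorithm 1 extends to $\mu$, with weights $w=\kappa(v)^2$. Problem (1) is the case of an empirical measure. The positive constants $c,C$ may change from line to line and depend on fixed parameters, but never on $\varepsilon$ or the data.

**Descent.** We need a descent inequality whose constant depends on the current point.

**Lemma 1.** *Let $\mu$ be the empirical measure of data satisfying (2), and put $\Gamma(x)=\int\langle v\rangle^{-3}(1+|a|^2)\,d\mu\le2$. Then*

$$|\widetilde\nabla f(x)|\le C\,\Gamma(x),\qquad f(x^k)-f(x^{k+1})\ge c\,\frac{|\widetilde\nabla f(x^k)|^2}{\Gamma(x^k)} .$$

Since $0\le f\le1$, this recovers $N_{\mathcal C,p}(\varepsilon)=O(\varepsilon^{-2})$ in every dimension.

**Near-Critical Values.** We use the following special case of Yomdin's theorem.

**Lemma 2** ([14]). *Let $M\ge2$, and let $g$ be a real function with $C^M$ norm at most $1$ on the ball of radius $2$ in $\mathbb R^n$. For $0<\gamma\le1$, the set $g(\{|\nabla g|\le\gamma\})$ can be covered by $C(n,M)\gamma^{-n/M}$ intervals of length $\gamma$.*

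## 6 Convergence Rates

**Theorem 1.** *For every $p\ge2$ and $\delta>0$ there is $C$ such that, for $0<\varepsilon<1$,*

$$N_{\mathrm{SE}(3),p}(\varepsilon)\le C\varepsilon^{-1-\frac3{p+2}-\delta},\qquad N_{\mathrm{SO}(3),p}(\varepsilon)\le C\varepsilon^{-1-\frac2{p+1}-\delta}.$$

In particular, if $D=3$ and all source points lie in the unit ball, the rate is $O(T^{-1+\delta})$ for every $\delta>0$.

The reason is geometric. A pair with large $|a|$ makes $f$ vary rapidly in $R$, but only near a circle in $\mathrm{SO}(3)$, and (2) limits the mass of such pairs. Elsewhere, Lemma 2 leaves few objective values at which progress can be slow. The factor $\Gamma$ in Lemma 1 lets us sum this estimate over the unbounded set of translations.

## 7 Lower Bounds

**Theorem 2.** *For every $p\ge2$ and $\delta>0$, and all sufficiently small $\varepsilon$,*

$$N_{\mathrm{SE}(3),p}(\varepsilon)\ge\varepsilon^{-1-\frac3{p+2}+\delta},\qquad N_{\mathrm{SO}(3),p}(\varepsilon)\ge\varepsilon^{-1-\frac2{p+1}+\delta}.$$

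**Theorem 3.** *For every $D\ge4$ and $\delta>0$, and all sufficiently small $\varepsilon$,*

$$N_{\mathrm{SE}(D),2}(\varepsilon)\ge N_{\mathrm{SO}(D),2}(\varepsilon)\ge\varepsilon^{-2+\delta}.$$

Pairs with a common source point can produce a function of one column of $R$, and pairs with a common target can produce a function of one row. A column and a row share a single entry, which we call $y$. We therefore build a long descent trajectory from functions of two variables, one of which is always $y$.

### 7.1 A Maze Built from Functions of Two Variables

Fix $d\ge3$ and a multiple $q\ge40$ of $4$. Put $n=d-1$ and $h=q^{-n}$, and choose an odd integer $K\in[\frac1{10h},\frac1{5h}]$. The following planar function turns one passage into $K$ passages, in either direction of travel.

**Lemma 3.** *There is $\phi\in C_c^\infty((-\frac12,\frac12)^2)$ with the following properties for both signs $\sigma=\pm1$.*

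1. *The gradient descent flow of $-\sigma y+\phi(y,z)$ leads from $(-\sigma/2,0)$ to $(\sigma/2,0)$ through the open square.*
2. *This trajectory meets the strip $|y|\le\frac14$ in exactly $K$ segments $[-\frac14,\frac14]\times\{z_*\}$, each with $z_*\in h\mathbb Z$.*
3. *For each segment, the rectangle $[-\frac14,\frac14]\times[z_*-\frac h2,z_*+\frac h2]$ lies in the square. On it, the gradient of $-\sigma y+\phi$ is constant and equal to $(h,0)$ or $(-h,0)$.*

Extend $\phi$ periodically in $z$ with period one. Let $\xi=(y,z_0,\dots,z_{n-1})$, with the indices of $z$ read modulo $n$, and put $S(z)=\sum_i\sin^2(\pi z_i/h)$. Fix three smooth functions:

- $\beta\ge0$ is even, nonzero, and compactly supported in $\{\frac18<|y|<\frac14\}$.
- $\beta_1$ takes values in $[0,1]$, is compactly supported in $(-\frac18,\frac18)$, and equals $1$ on $[-\frac1{10},\frac1{10}]$.
- $\psi$ takes values in $[-1,1]$, is compactly supported in $(-\frac1{16},\frac1{16})$, and has integral zero. It equals $1$ on some interval and $-1$ on another.

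Fix integers $1\le j_0\le J$, and write $\ell_j=q^{-j}$ and $\ell=\ell_J$. The only interval of level $j_0$ is $[-\ell_{j_0}/2,\ell_{j_0}/2]$. The middle quarter of each interval of level $j$ is divided into $q/4$ intervals of level $j+1$.

If $y$ lies in an interval of level $j$ with midpoint $y_*$, put $y_{(j)}=(y-y_*)/\ell_j$. Otherwise put $y_{(j)}=\frac12$. For a constant $B$, define the smooth functions

$$g_{\rm rot}(\xi)=-\ell_{j_0}^{\,n}\,y+\sum_{j=j_0}^J\ell_j^{\,d}\Big[\phi\big(y_{(j)},z_j/\ell_j\big)+B\beta(y_{(j)})S(z/\ell_j)\Big], \tag{4}$$

$$g_{\rm reg}(\xi,\zeta)=g_{\rm rot}(\xi)+\ell^d\Big[\beta_1(y_{(J)})S(z/\ell)+\big|\zeta-\psi(y_{(J)})e_3\big|^2\Big],\qquad\zeta\in\mathbb R^3. \tag{5}$$

The terms containing $S$ make the trajectory stable. The variable $\zeta$ will be a rescaled translation, and it must move a constant distance during each of the smallest passages.

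**Definition 1.** A sequence $X^k$ is a *$(\lambda,\eta)$-descent sequence* for $g$ if, for every $k$,

$$|X^{k+1}-X^k+\lambda\nabla g(X^k)|\le\eta\lambda|\nabla g(X^k)|.$$

**Proposition 1.** *There are $B,\eta,\lambda_0,c>0$, depending only on $d$ and $q$, with the following property. Put $P=(q^d/40)^{J-j_0}$, and consider a $(\lambda,\eta)$-descent sequence with $0<\lambda\le\lambda_0$. Suppose it starts at $y=-\ell_{j_0}/2$ with all other coordinates zero.*

*(a) For $g_{\rm rot}$, every iterate with $k\le cP/(\lambda\ell^{d-2})$ satisfies $|\xi|\le d\ell_{j_0}$ and $|\nabla g_{\rm rot}|\ge c\ell^{d-1}$.*

*(b) For $g_{\rm reg}$, every iterate with $k\le cP/(\lambda\ell^d)$ satisfies $|\xi|\le d\ell_{j_0}$, $|\zeta|\le3$ and $|\nabla g_{\rm reg}|\ge c\ell^d$.*

### 7.2 Turning the Maze into Data

The data must form a positive measure. The first lemma controls the dependence on the translation despite this restriction.

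**Lemma 4.** *For each $M$ there is a finite set $Z\subset\mathbb R^3$ with the following property. Any prescribed derivatives of orders $1,\dots,M$ at the origin, of size at most $A$, are those of $\kappa*\pi$ for some positive measure $\pi$ on $Z$ of mass at most $CA$. There is also a probability measure $\pi_0$ on $Z$ for which all these derivatives vanish.*

The second lemma bounds the moment needed to produce a given function. Put

$$r=p+D-1 .$$

For $0<\alpha\le\frac12$, let $\mathcal X$ be either $\mathrm{SO}(D)\times\{0\}$ or, when $D=3$, the set $\mathrm{SO}(3)\times\{|t|\le3\alpha\}$. In the first case gradients are taken in $R$ only.

**Lemma 5.** *Fix $M\ge3$. Let $0<s\le\frac12$ and $\Lambda=1/(\alpha s)$. Suppose $\varphi$ is smooth on $\mathbb R^D$, and $|\partial^\nu\varphi|\le As^{-|\nu|}$ on the ball of radius $2$ for $|\nu|\le M+2$. Let $U$ be one of the functions*

$$\varphi(Re_1),\qquad\varphi(R^\top e_D),\qquad\Lambda^{-1}\nabla\varphi(Re_1)^\top t .$$

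*Then there is a positive measure $\mu$ such that*

$$\int(1+|a|^p)\,d\mu\le\mathcal K,\qquad\sup_{\mathcal X}|\widetilde\nabla(f_\mu-U)|\le\alpha^M\mathcal K,\qquad\text{where }\mathcal K=C(D,p,M)\,As^{-r}\alpha^{-r-1}.$$

These statements explain the exponent $7/4$. For $D=3$ and $p=2$, a feature of width $\ell$ can have height about $\ell^4$. The maze has about $\ell^{-3}$ smallest passages. In each of them the translation moves under a gradient of size $\varepsilon\approx\ell^4$, which takes about $1/\varepsilon$ iterations.

## 8 Conclusion

Under a second moment bound on the source cloud, the complexity exponent of Geman–McClure IRLS is $7/4$ for registration in $\mathbb R^3$, $5/3$ for rotation search in $\mathbb R^3$, and $2$ for both problems in higher dimensions.

The bounds match only up to factors $\varepsilon^{o(1)}$, and we have not estimated how many points the hard instances need. The initialization is adversarial and the scale of the loss is fixed. Random initialization, graduated non-convexity, other losses and the planar case are not covered.

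## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

Fix a large integer $M$. We may assume that $\varepsilon$ is small. Write $\mathsf L=\log(1/\varepsilon)$, and call an iterate *active* if $|\widetilde\nabla f|>\varepsilon$ there. We bound the total number of active iterates, first on $\mathrm{SE}(3)$.

For $0<s\le1$, let $\mathcal N_s$ be a maximal $s$-separated subset of $\mathrm{SO}(3)$ in the rotation angle metric. A *box of scale $s$* is the image of the ball of radius $2$ in $\mathbb R^6$ under a map

$$(\omega,\omega')\mapsto\big(e^{s[\omega]_\times}R_0,\ t_0+\omega'\big),\qquad R_0\in\mathcal N_s,\quad t_0\in\mathbb Z^3,$$

where $[\omega]_\times$ is the cross product matrix. The boxes of each scale cover $\mathrm{SE}(3)$. A box of scale $s$ meets $O(1)$ boxes of scale $s/2$.

For a pair $(a,b)$ and a box $\mathcal B$, let $\langle v\rangle_{\mathcal B}$ be the minimum of $\langle v\rangle$ on $\mathcal B$. Call the pair *rough* for $\mathcal B$ if $s|a|\ge\langle v\rangle_{\mathcal B}$. Rough pairs have $s|a|\ge1$, so

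$$E(\mathcal B):=\int_{\rm rough}s|a|\,d\mu\le\int_{s|a|\ge1}s|a|\,d\mu\le s^p. \tag{6}$$

Call $\mathcal B$ *good* if $E(\mathcal B)\le\varepsilon$, and *bad* otherwise.

**Step 1: One good box.** In box coordinates, the derivatives of $v$ of orders $1,\dots,M$ are $O(1+s|a|)$. For a pair that is not rough, this is $O(\langle v\rangle)$ throughout the box. Since $|\partial^\nu\kappa(v)|\le C\langle v\rangle^{-2-|\nu|}$, these pairs together contribute a function of $C^M$ norm $O(1)$ to $f$. The rough pairs contribute a function of $C^1$ norm $O(E(\mathcal B))$.

Consider the iterates in a good box that satisfy $\Gamma\le\gamma$ and $e<|\widetilde\nabla f|\le2e$, where $e\ge\varepsilon$. Apply Lemma 2 to the smooth part of $f$. It shows that their objective values lie in $Ce^{-6/M}$ intervals of length $Ce$.

By Lemma 1 these values are $ce^2/\gamma$-separated, and $e\le C\gamma$ if there is any such iterate. Each interval therefore contains at most $C\gamma/e$ of them. Summing over $e=2^i\varepsilon$ gives

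$$\#\{\text{active iterates in a good box with }\Gamma\le\gamma\}\le C\varepsilon^{-1-6/M}\gamma. \tag{7}$$

**Step 2: Sums over boxes.** Fix a scale $s$ and a pair $(a',b')$ with $|a'|\le1/s$ and residual $v'$. Let $\sum^*$ denote summation over the boxes of scale $s$ with $\langle v'\rangle_{\mathcal B}\le1/\varepsilon$.

Index the boxes by $(R_0,u)$, where $u=\lfloor b'-R_0a'\rfloor-t_0\in\mathbb Z^3$. On such a box $v'=u+O(1)$, so $\langle v'\rangle_{\mathcal B}$ is comparable to $\langle u\rangle$. Since $|\mathcal N_s|\le Cs^{-3}$,

$${\sum}^*\langle v'\rangle_{\mathcal B}^{-3}\le C\mathsf Ls^{-3}. \tag{8}$$

Now take a second pair $(a,b)$ with $|a|\ge\max\{2|a'|,1/(2s)\}$. On the box,

$$v=(b-b'+u)-R(a-a')+O(1).$$

Put $\Delta_u=\big||b-b'+u|-|a-a'|\big|$. Let $\vartheta$ be the distance between the unit vectors in the directions of $b-b'+u$ and $R_0(a-a')$, choosing the first arbitrarily if $b-b'+u=0$.

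Vectors $X,Y$ with directions $\hat X,\hat Y$ satisfy both $|X-Y|\ge\big||X|-|Y|\big|$ and $|X-Y|\ge\frac12|X||\hat X-\hat Y|$. Hence

$$C\langle v\rangle_{\mathcal B}\ge1+\Delta_u+|a|(\vartheta-2s)_+ . \tag{9}$$

For fixed $u$ and $j\ge1$, a comparison of Haar measures shows that at most $Cj^2/s$ elements of $\mathcal N_s$ have $\vartheta\le js$. If $(a,b)$ is rough, then (9) forces $\vartheta\le Cs$. Therefore

$${\sum}^*\langle v'\rangle_{\mathcal B}^{-3}\,\mathbf 1\{(a,b)\text{ is rough for }\mathcal B\}\le C\mathsf L/s. \tag{10}$$

The same count gives, for fixed $u$,

$$\sum_{R_0}\langle v\rangle_{\mathcal B}^{-3}\le C\sum_{R_0}(1+\Delta_u+\vartheta/s)^{-3}\le\frac C{s(1+\Delta_u)} .$$

A ball of radius $U\ge1$ contains $O(U^2)$ lattice points of any spherical shell of unit thickness. Thus $\sum_{|u|\le U}(1+\Delta_u)^{-1}\le CU^2\log(2U)$. Summing over dyadic $U\le C/\varepsilon$ yields

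$${\sum}^*\langle v'\rangle_{\mathcal B}^{-2}\langle v\rangle_{\mathcal B}^{-3}\le C\mathsf L^2/s. \tag{11}$$

**Step 3: Counting all iterates.** Put $s_0=\varepsilon^{1/(p+2)}$ and $V=s_0^{p-1}=\varepsilon s_0^{-3}$. By Lemma 1, at most $1+CV/\varepsilon^2\le C\varepsilon^{-1}s_0^{-3}$ active iterates have $1-f\le V$.

For every other active iterate, choose a box containing it at each scale $s_0,s_0/2,\dots$. By (6), one of these boxes is good. If the first box is good, charge the iterate to it. Otherwise charge it to the bad box immediately preceding the first good one. Every charged box has

$$s_0^2\le\varepsilon^{1/p}\le s\le s_0. \tag{12}$$

Define

$$\Gamma(\mathcal B)=\int_{\langle v\rangle_{\mathcal B}\le1/\varepsilon}\langle v\rangle_{\mathcal B}^{-3}(1+|a|^2)\,d\mu .$$

An active iterate $x\in\mathcal B$ has $c\varepsilon\le\Gamma(x)\le\Gamma(\mathcal B)+2\varepsilon^3$, so $\Gamma(x)\le2\Gamma(\mathcal B)$. By (7) and the bounded overlap of consecutive scales, at most $C\varepsilon^{-1-6/M}\Gamma(\mathcal B)$ iterates are charged to $\mathcal B$.

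Split $\Gamma(\mathcal B)=\Gamma_1(\mathcal B)+\Gamma_2(\mathcal B)$, where $\Gamma_1$ comes from the pairs with $|a|\le1/(2s)$. At scale $s_0$, (8) gives $\sum\Gamma_1\le C\mathsf Ls_0^{-3}$. For the bad boxes of scale $s$, (6) and (10) give

$$\sum_{\rm bad}\Gamma_1(\mathcal B)\le\frac1\varepsilon\sum\Gamma_1(\mathcal B)E(\mathcal B)\le\frac{C\mathsf Ls^{p-1}}\varepsilon\le C\mathsf Ls_0^{-3}.$$

A charged box contains a point where $\int\kappa(v')\,d\mu=1-f>V$. Consequently

$$\int_{|a'|\le1/(4s),\ \langle v'\rangle_{\mathcal B}\le1/\varepsilon}\langle v'\rangle_{\mathcal B}^{-2}\,d\mu\ \ge\ V-(4s)^p-\varepsilon^2\ \ge\ V/2 .$$

Multiply this inequality by $\Gamma_2(\mathcal B)$ and sum over the charged boxes of scale $s$. By (11), (2) and (12),

$$\sum_{\rm charged}\Gamma_2(\mathcal B)\le\frac{C\mathsf L^2}{Vs}\int_{|a|>1/(2s)}(1+|a|^2)\,d\mu\le\frac{C\mathsf L^2s^{p-2}}{Vs}\le C\mathsf L^2s_0^{-3}.$$

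There are $O(\mathsf L)$ scales. The number of active iterates is therefore at most $C\mathsf L^3\varepsilon^{-1-6/M}s_0^{-3}$. Taking $M>6/\delta$ proves the first bound.

**Step 4: Rotation search.** Use boxes in $R$ alone, and now call a box good if $E(\mathcal B)\le\varepsilon s$. Start at scale $s_0=\varepsilon^{1/(p+1)}$. By (6), bad boxes have $s>\varepsilon$, so only scales $s\ge\varepsilon/2$ are needed.

A Riemannian gradient of size $e$ has size $O(se)$ in box coordinates. The argument of Step 1 now gives $C\varepsilon^{-6/M}$ intervals of length $Cse$, each containing at most $1+Cs/e$ iterates. A good box thus contains at most $C\mathsf L\varepsilon^{-1-6/M}s$ active iterates.

By (9) with $a'=b'=u=0$, each pair is rough for at most $C/s$ boxes. So there are at most $Cs^{p-2}/\varepsilon$ bad boxes of scale $s$. Charging as before bounds the number of active iterates by

$$C\mathsf L\varepsilon^{-1-6/M}\Big(s_0^{-2}+\sum_s\frac{s^{p-1}}\varepsilon\Big)\le C\mathsf L\varepsilon^{-1-6/M}s_0^{-2}.\qquad\blacksquare$$

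### A.2 Proofs of Theorems 2 and 3

We treat three cases together:

- $\mathrm{SE}(3)$, with $g=g_{\rm reg}$ and $d=3$;
- $\mathrm{SO}(3)$, with $g=g_{\rm rot}$ and $d=3$;
- $\mathrm{SO}(D)$ for $D\ge4$ and $p=2$, with $g=g_{\rm rot}$ and $d=D+1$.

In each case $d\le r$ and $d-1\le2(D-2)$.

**Step 1: Coordinates and parameters.** Let $y=R_{D1}$. Let $z_0,\dots,z_{n-1}$ be distinct entries among $R_{i1}$ and $R_{Di}$ with $1<i<D$. On $\mathrm{SO}(D)$,

$$\big\langle\widetilde\nabla R_{ij},\widetilde\nabla R_{i'j'}\big\rangle=\tfrac12(\delta_{ii'}\delta_{jj'}-R_{ij'}R_{i'j}).$$

For any two of the chosen entries, one factor of the last product is itself a chosen entry. Hence the Gram matrix of their gradients is

$$\tfrac12I+O(|\xi|), \tag{13}$$

whatever the remaining entries of $R$ are. The implied constant depends only on $D$.

Fix a small $\delta_1>0$. Choose $q$ with $q^{\delta_1}\ge40$, and take $B,\eta,\lambda_0$ from Proposition 1. Choose $j_0$ so that $\ell_{j_0}/\eta$ is sufficiently small in terms of $D$, and fix $M>r/\delta_1+r+8$. Only $J$ now varies, and it tends to infinity. Put

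$$\alpha=\ell^{\delta_1},\qquad\theta=\ell^{r-d}\alpha^{r+7},\qquad\tau=\sqrt{2/3}\,\alpha,\qquad\zeta=t/\tau .$$

We regard $g$ as a function on $\mathcal X$. Note that $P\ge c\ell^{-d+\delta_1}$.

**Step 2: The measure.** After expanding $S$, each term of (4) depends only on $y$ and one $z_i$. It is therefore a function of $Re_1$ or of $R^\top e_D$.

Apply Lemma 5 to the terms of $\theta g$ of level $j$ that do not involve $\zeta$, with $s=\ell_j$ and $A=C\theta\ell_j^d$. For the linear term use $s=\frac12$ and $A=C\theta$. Each application has $\mathcal K\le C\alpha^6$.

Two terms of (5) remain.

- The term $-2\theta\ell^d\psi(y_{(J)})t_3/\tau$ has the third form in Lemma 5, with $s=\ell$. Since $\int\psi=0$, the function $\psi(y_{(J)})$ has an antiderivative of size $O(\ell)$. We can therefore take $A=C\theta\ell^d\alpha^{-2}$, which gives $\mathcal K\le C\alpha^4$.
- The term $\theta\ell^d|t|^2/\tau^2$ is produced to order $M$ by Lemma 4, using pairs $(0,b)$ of total mass $O(\alpha^4)$.

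There are $O(J)$ terms. For large $J$, the sum $\mu_1$ of these measures satisfies

$$\int(1+|a|^p)\,d\mu_1\le\alpha^3,\qquad\sup_{\mathcal X}|\widetilde\nabla(f_{\mu_1}-\theta g)|\le\alpha^M. \tag{14}$$

We add a probability measure $\mu_0$, which will determine the step size. Under $\mu_0$, the points $a$ and $b$ are independent.

- For $\mathrm{SE}(3)$, let $a$ be uniform on the sphere of radius $\alpha$, and let $b$ have the law $\pi_0$ of Lemma 4. Then $\widetilde\nabla f_{\mu_0}=O(\alpha^M)$ on $\mathcal X$.
- For $\mathrm{SO}(D)$, let both points be uniform on the sphere of radius $\frac12$. Then $f_{\mu_0}$ is constant on $\mathcal X$.

Put $\mu=\mu_0+\mu_1$ and $f=f_\mu$. By the choice of $M$, for large $J$,

$$\sup_{\mathcal X}|\widetilde\nabla(f-\theta g)|\le\alpha\theta\ell^d. \tag{15}$$

**Step 3: The IRLS step.** Consider first $\mathrm{SE}(3)$. At $x\in\mathcal X$ define

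$$W=\int w\,d\mu,\qquad\bar a=\frac1W\int wa\,d\mu,\qquad u=\int wv\,d\mu,$$

$$Y=\int wva^\top d\mu,\qquad\Sigma=\int w(a-\bar a)(a-\bar a)^\top d\mu .$$

Then $\nabla_tf=-2u$ and $\widetilde\nabla_Rf=-2R\operatorname{skew}(R^\top Y)$. The weighted least squares step maximizes $\langle R^+,H\rangle$ and then updates the translation, where

$$H=R\Sigma+Y-u\bar a^\top,\qquad t^+=t+u/W-(R^+-R)\bar a. \tag{16}$$

Let $W_0=\int\kappa^2d\pi_0$ and $\gamma=W_0\alpha^2/3$. For $|a|=\alpha$ we have

$$\int w\,d\pi_0(b)=W_0+O(\alpha),\qquad\int wv\,d\pi_0(b)=\tfrac12\nabla(\kappa*\pi_0)(Ra+t)=O(\alpha^M).$$

Together with (14), this gives

$$W=W_0+O(\alpha),\quad\bar a=O(\alpha^2),\quad\Sigma=\gamma I+O(\alpha^3),\quad|u|+|Y|=O(\alpha^3).$$

Thus $R^\top H/\gamma=I+O(\alpha)$. The step is unique, and $R^\top R^+$ is the orthogonal polar factor of this matrix.

The polar factor is smooth near $I$, equals $I$ on symmetric matrices near $I$, and has derivative $\operatorname{skew}$ at $I$. Writing $\Omega=\operatorname{skew}(R^\top H)/\gamma$, we get $R^\top R^+=I+\Omega+O(\alpha|\Omega|)$.

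Put $\mathcal G=|\widetilde\nabla_Rf|+|\nabla_\zeta f|$. Since $\nabla_\zeta f=\tau\nabla_tf$ and $2W_0\tau^2=4\gamma$, (16) becomes

$$R^+-R=-\frac1{2\gamma}\big(\widetilde\nabla_Rf+O(\alpha\mathcal G)\big),\qquad\zeta^+-\zeta=-\frac1{4\gamma}\big(\nabla_\zeta f+O(\alpha\mathcal G)\big). \tag{17}$$

For $\mathrm{SO}(D)$ the step uses $H=\int wba^\top d\mu$. By symmetry, $\mu_0$ contributes $\gamma R$ for a constant $\gamma$. This constant is positive because $w$ increases with $b^\top Ra$. The measure $\mu_1$ contributes $O(\alpha^3)$, and $\operatorname{skew}(R^\top H)=\operatorname{skew}(R^\top Y)$. So the first formula of (17) holds here too, with $\mathcal G=|\widetilde\nabla_Rf|$.

Let $\lambda=\theta/(4\gamma)$, which tends to zero.**Step 4: Following the maze.** Start at $t=0$, with a rotation in the $(e_1,e_D)$-plane that has $y=-\ell_{j_0}/2$.

The coordinates $\xi$ are linear in $R$. Suppose the current iterate satisfies the conclusions of Proposition 1. Then (13), (15) and (17) show that its coordinates take a step as in Definition 1, with relative error $O(\ell_{j_0})+O(\alpha)\le\eta$.

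It follows that IRLS satisfies those conclusions throughout the stated range of $k$. Otherwise, stop at the first violation and continue with exact gradient steps. The resulting descent sequence would contradict Proposition 1.

By (13), (15) and $\tau\le1$, we also have $|\widetilde\nabla f|\ge c\theta|\nabla g|$ on this range. So $|\widetilde\nabla f(x^k)|\ge4\varepsilon_J$ for all $k\le T_J$, where

$$\begin{aligned}\mathrm{SE}(3):&\quad\varepsilon_J=c\,\ell^{\,r+(r+7)\delta_1},&&T_J\ge c\,\ell^{-3+3\delta_1}/\varepsilon_J,\\ \mathrm{SO}(D):&\quad\varepsilon_J=c\,\ell^{\,r-1+(r+7)\delta_1},&&T_J\ge c\,\ell^{-(d-1)+\delta_1}/\varepsilon_J.\end{aligned} \tag{18}$$

**Step 5: Finite point clouds.** Normalize $\mu$ to have mass one. This leaves the iterates unchanged, reduces gradients by a factor less than two, and gives $\int|a|^pd\mu<1$.

Fix $J$ and draw $m$ independent pairs from $\mu$. The functions $w$, $wa$, $waa^\top$, $wv$ and $wva^\top$ are continuous in $x$ and bounded by $1+|a|^2$. By the uniform law of large numbers, their empirical means converge almost surely, uniformly on compact sets.

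Near the finite run above, both the unique IRLS step and the gradient depend continuously on $x$ and these means. For large $m$, the sample therefore satisfies (2), and its gradients exceed $\varepsilon_J$ for all $k\le T_J$.

The sequence $\varepsilon_J$ is geometric and $N_{\mathcal C,p}$ is monotone, so the bounds extend to all small $\varepsilon$. As $\delta_1\to0$, the exponents in (18) tend to $1+3/r$ and $1+(d-1)/(r-1)$.

Taking $d=3$ and $r=p+2$ proves Theorem 2. Taking $d=r=D+1$ and using (3) proves Theorem 3. $\blacksquare$

## B Auxiliary Results

### B.1 Proof of Lemma 1

The first inequality follows from $|\widetilde\nabla f|\le2\int w|v|(1+|a|)\,d\mu$ and $w|v|\le\langle v\rangle^{-3}$.

Freeze the weights at $x$, and let $Q(x')=\int w|v(x')|^2d\mu$. Concavity of $u\mapsto u/(1+u)$ gives $f(x')-f(x)\le Q(x')-Q(x)$, and the two functions have the same gradient at $x$.

Let $x(s)=(e^{s\Omega}R,\ t+su)$ leave $x$ with unit speed in the direction of steepest descent. We have $|(e^{s\Omega}-I)Ra|\le s|a|$ and $|(e^{s\Omega}-I-s\Omega)Ra|\le s^2|a|/2$. Hence, for all $s\ge0$,

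$$Q(x(s))-Q(x)\le-s|\widetilde\nabla f(x)|+s^2\int w\big(|v||a|+(1+|a|)^2\big)d\mu\le-s|\widetilde\nabla f(x)|+Cs^2\Gamma(x).$$

Minimize the right side over $s$, and recall that IRLS minimizes $Q$. $\blacksquare$

### B.2 Proof of Lemma 3

We impose $\phi(-y,-z)=\phi(y,z)$. Negation then exchanges the trajectories for the two signs.

On $y\le-0.4$, let $\phi=-z\,u(y)\chi(z)$. Here $u\ge0$ is a nonzero smooth function supported in $(-0.45,-0.4)$, with $|u|,|u'|\le1$. The cutoff $\chi\in C_c^\infty(-\frac12,\frac12)$ equals one on $[-0.1,0.1]$. For $|z|\le0.1$ the flow is

$$\dot y=\sigma+zu'(y),\qquad\dot z=u(y).$$

For $\sigma=1$, the trajectory from $(-\frac12,0)$ reaches a point $(-0.4,z')$ with $0<z'<0.1$. For $\sigma=-1$, the trajectory ending at $(-\frac12,0)$ comes from a point $(-0.4,-z'')$ with $0<z''<0.1$. By symmetry, the trajectory for $\sigma=1$ through $(0.4,z'')$ ends at $(\frac12,0)$.

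It remains to join $(-0.4,z')$ to $(0.4,z'')$ inside $[-0.4,0.4]\times(0,\frac12)$. Choose a smooth embedded curve that is horizontal near its ends and runs back and forth along the segments

$$[-0.3,0.3]\times\{2ih\},\qquad i=1,\dots,K.$$

The rest of the curve lies in $|y|>0.3$. This is possible because $K$ is odd and $2Kh\le0.4$.

Choose a smooth function $\Psi$ on the curve with strictly negative derivative in arc length. Require it to equal $-y$ near the ends and to have derivative $-h$ on the $K$ segments. Such a function exists because the segments use $0.6Kh\le0.12$ of the total decrease $0.8$.

Extend $\Psi$ by nearest point projection to a thin neighborhood of the curve. Extend it independently of $z$ to neighborhoods of the disjoint rectangles in property 3. These extensions agree on their overlaps, and $\nabla\Psi$ is tangent to the curve.

Finally, put $\phi=\Psi+y$ near the curve and the rectangles, and cut it off within the upper half of the square. It vanishes near both ends of the curve, so it is compatible with the earlier definition. Define it in the lower half by symmetry. $\blacksquare$

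### B.3 Proof of Proposition 1

All constants in this proof depend only on $d$ and $q$.

**Step 1: The reference trajectory.** A *cell of level $j$* is a product of an interval of level $j$ with intervals

$$|z_{j+i}-c_{j+i}|\le\ell_{j+i}/2,\qquad c_{j+i}\in\ell_{j+i}\mathbb Z,\qquad0\le i<n.$$

We also require that, on this product, the linear term of (4) and the terms of levels below $j$ sum to $-\sigma\ell_j^ny+\text{const}$, for some sign $\sigma$. There is a cell of level $j_0$ centered at the origin, with $\sigma=1$.

Center a cell, divide lengths by $\ell_j$ and values by $\ell_j^d$, and relabel the $z_i$ cyclically. The terms through level $j$ become, up to a constant,

$$G_\sigma(y,z)=-\sigma y+\phi(y,z_0)+B\beta(y)S(z).$$

The trajectory of Lemma 3, with the other $z_i$ equal to zero, is a trajectory of $G_\sigma$. Indeed, $S$ and $\nabla S$ vanish along it wherever $|y|\le\frac14$.

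The hyperplanes $|y|=\frac18$ cut this trajectory into $K$ *lanes*, where $|y|\le\frac18$, and $K+1$ *arcs*, where $|y|\ge\frac18$. By property 3 of Lemma 3, each lane passes along the axes of $q/4$ consecutive cells of level $j+1$. This uses $h\ell_j=\ell_{j+n}$ and $h\ell_j^n=\ell_{j+1}^n$.

For $j<J$, replace each lane by the trajectories in those cells, and repeat. The result is a concatenation of arcs of all levels and lanes of level $J$, with the following properties.

- It contains $K(Kq/4)^{J-j_0}\ge P$ lanes, and at least as many arcs of level $J$.
- The levels of consecutive pieces differ by at most one.
- Before the first lane, and between consecutive lanes, there are at most two arcs of each level.

All the profiles vanish near the ends of their intervals, and $\beta$ vanishes near $|y|=\frac18$. So each arc has a neighborhood, of fixed size in the units of its cell, on which the rescaled $g_{\rm rot}$ equals $G_\sigma+\text{const}$. On that neighborhood, $g_{\rm reg}=g_{\rm rot}+\ell^d|\zeta|^2$.

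**Step 2: Following an arc.** Near either endpoint of an arc, the flow is constant and parallel to the $y$-axis. Consider the transition map between the hyperplanes $y=\text{const}$ through the two endpoints.

Its derivative is a product of a factor from the region $|y|\ge\frac14$ and one or two factors from crossings of $\frac18\le|y|\le\frac14$. The first factor does not depend on $B$. Linearizing the flow shows that each crossing contributes

$$\exp\Big(-2B\pi^2h^{-3}\int_{1/8}^{1/4}\beta\Big)I .$$

There are finitely many model arcs. Choose $B$ so that all these derivatives have norm at most $1/(8q)$, and then choose $\varrho>0$ small. Any flow line that starts within $\varrho$ of the beginning of an arc then comes within $\varrho/(4q)$ of its end. It does so in a time between $c$ and $C$, while staying well inside the neighborhood of Step 1 and in a region where $c\le|\nabla G_\sigma|\le C$.

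In these units, and as long as $|\zeta|\le3$, a descent sequence updates $\xi$ by

$$-\lambda_j\big(\nabla G_\sigma+O(\eta)\big),\qquad\lambda_j=\lambda\ell_j^{d-2}\le\lambda_0 .$$

By Grönwall's inequality it follows the flow to within $C(\eta+\lambda_0)$.

For small $\eta$ and $\lambda_0$ we obtain the following statement in the original units. A sequence that starts within $\varrho\ell_j$ of the beginning of an arc of level $j$ arrives within $\varrho\ell_j/(2q)$ of its end. This takes between $c/\lambda_j$ and $C/\lambda_j$ steps, during which $|\nabla g|$ is comparable to $\ell_j^{d-1}$. The final error is small enough to start the next piece.

For $g_{\rm rot}$ the gradient is constant near each lane. Crossing a lane therefore adds only $C(\eta+\lambda_0)\ell$ to the error. Induction over the pieces proves (a).

**Step 3: Crossing a lane for $g_{\rm reg}$.** Center the lane and divide $\xi$ by $\ell$. After reflecting $y$ if necessary, $g_{\rm reg}/\ell^d$ is, up to a constant,

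$$G=-hy+\beta_1(y)S(z)+|\zeta-\psi(y)e_3|^2 .$$

Suppose the sequence enters within $\varrho/(2q)$ of $(-\frac18,0)$, with $|\zeta^{\rm in}|\le2$. Follow it while $y<\frac18$, $|z|\le\varrho$ and $|\zeta|\le3$. We may assume that $\varrho\le h/4$, and that $S$ and $|\beta_1'|S$ are at most $h/4$ for $|z|\le\varrho$.

The pair $(y,z)$ moves by $-\lambda_J(\nabla_{y,z}G+O(\eta))$. Wherever $|y|\ge\frac1{16}$, the coordinate $y$ increases by at least $\lambda_Jh/2$. All steps are $O(\lambda_0)$, so the sequence cannot leave backwards. It spends at most $C/\lambda_J$ steps in $|y|>\frac1{10}$, and these add at most $C\eta$ to $|z|$.

In $|y|\le\frac1{10}$ we have $|z^+|\le(1-\lambda_J)|z|+C\eta\lambda_J$. Thus $|z|\le\varrho/(2q)+C\eta\le\varrho/2$ throughout.

Next,

$$|\partial_yG|+\|\psi'\|_\infty|\nabla_\zeta G|\ge h/2,$$

so $|\nabla g_{\rm reg}|\ge c\ell^d$. The Hessian of $g_{\rm reg}$ is bounded by $C\sum_j\ell_j^{d-2}\le C$ for $|\zeta|\le4$. For small $\lambda_0$ and $\eta$, each step therefore decreases $g_{\rm reg}$ by at least $\frac\lambda2|\nabla g_{\rm reg}|^2$. The total decrease is $O(\ell^d)$. Hence the number $N$ of steps is finite, and

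$$\sum\lambda|\nabla g_{\rm reg}|\le C .$$

With $\nu=2\lambda\ell^d$, the remaining coordinates therefore satisfy

$$\zeta^{k+1}=(1-\nu)\zeta^k+\nu\psi(y^k)e_3+\epsilon^k,\qquad\sum|\epsilon^k|\le C\eta. \tag{19}$$

In particular $|\zeta|\le2+C\eta<3$. So the passage ends by crossing $y=\frac18$, within $\varrho$ of the beginning of the next arc.

**Step 4: Each lane takes a long time.** The steps in $y$ are small, so some iterate has $\psi(y)\in\{1,-1\}$ with $\psi(y)\zeta_3^{\rm in}\le0$. Since $G$ decreases, that iterate satisfies

$$|\zeta-\psi(y)e_3|^2\le|\zeta^{\rm in}|^2+\tfrac12\le|\zeta^{\rm in}-\psi(y)e_3|^2-\tfrac12 .$$

The first and last norms are at most $4$, so $|\zeta-\zeta^{\rm in}|\ge\frac1{16}$. By (19), $4\nu N+C\eta\ge\frac1{16}$. For small $\eta$ this gives

$$N\ge\frac1{160\lambda\ell^d}. \tag{20}$$

Using (19) once more, the lane is left with $|\zeta|\le1+e^{-1/80}+C\eta$.

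Along an arc of level $j$, the gradient in $\zeta$ contracts $\zeta$ toward zero, and by Step 2 the errors sum to at most $C\eta\ell_j$. There are at most two arcs of each level before the next lane. That lane is therefore entered with $|\zeta|\le1+e^{-1/80}+C\eta\le2$. The same estimate applies before the first lane.

This closes the induction over the pieces. Summing (20) over the lanes proves (b). $\blacksquare$

### B.4 Proof of Lemma 4

The representation $\kappa(v)=\int_0^\infty e^{-u(1+|v|^2)}du$ shows that, in every dimension, the Fourier transform $\hat\kappa$ is smooth and positive away from the origin.

We claim that the vectors $(\partial^\nu\kappa(v))_{1\le|\nu|\le M}$, for $v\in\mathbb R^3$, generate the whole space as a convex cone. Otherwise the cone lies in a half-space. There is then a nonzero polynomial $Q$ with $Q(0)=0$ and $Q(\partial)\kappa\ge0$ everywhere.

Integrate $Q(\partial)\kappa$ over a centered ball of radius $U$. The first order terms vanish by oddness. By the divergence theorem, the other terms are $O(U^2\cdot U^{-3})$. Letting $U\to\infty$ gives $Q(\partial)\kappa\equiv0$, which contradicts the positivity of $\hat\kappa$.

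Thus each coordinate vector and its negative are produced by finitely supported positive measures. Nonnegative combinations of these measures give the first assertion. Adding the two measures for one coordinate and normalizing gives $\pi_0$. $\blacksquare$

### B.5 Proof of Lemma 5

After replacing $\varphi$ by $-\varphi$, it suffices to approximate the gradient of $U$ by that of $\int\kappa(v)\,d\mu$.

**Step 1: Moving the spectrum away from zero.** Let $\chi\in C_c^\infty(-1,1)$ equal one near zero, and define

$$G(v)=\varphi(v/\Lambda)\,\chi\big(\alpha(|v|-\Lambda)\big),\qquad\vartheta(v)=\frac{|v|^2-\Lambda^2}{2\Lambda},\qquad H=G\cos\vartheta .$$

The function $G$ is supported in the shell $\mathcal S=\{||v|-\Lambda|\le1/\alpha\}$, and $|\partial^\nu G|\le CA\alpha^{|\nu|}$ for $|\nu|\le M+2$. On the sphere $|v|=\Lambda$, the functions $H(v)$ and $\varphi(v/\Lambda)$ have the same values and gradients.

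Take a real radial Schwartz function $\Phi$ whose Fourier transform equals one near the unit sphere and has compact support avoiding the origin. Put $\tilde H=\Phi*H$. Each derivative of $\tilde H$ is $O(A)$. We claim that

$$|\partial^\nu(\tilde H-H)(v)|\le CA\alpha^M\qquad\text{for }|v|=\Lambda,\ |\nu|\le2. \tag{21}$$

Indeed, $\partial^\nu H=\operatorname{Re}(G_\nu e^{i\vartheta})$, where $G_\nu$ obeys the same bounds as $G$ through order $M$. For $|v|=\Lambda$,

$$\big(\Phi*G_\nu e^{i\vartheta}\big)(v)=\int\Phi(u)e^{-iv^\top u/\Lambda}\;G_\nu(v-u)e^{i|u|^2/(2\Lambda)}\,du .$$

Expand the last two factors by Taylor's formula. Since $1/\Lambda\le\alpha$, their product is $Q(u)+O(A\alpha^M\langle u\rangle^{3M})$, for a polynomial $Q$ with $Q(0)=G_\nu(v)$. The polynomial contributes exactly $Q(0)$, because $\hat\Phi=1$ near $v/\Lambda$. This proves (21).

**Step 2: Deconvolution.** For $l=1,\dots,M$, let $\Theta_l$ be the real Schwartz function with $\hat\Theta_l(\omega)=\hat\Phi(l\omega)/\hat\kappa(\omega)$. Then

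$$\tilde H(\cdot/l)=\kappa*\varrho_l,\qquad\varrho_l:=\Theta_l*H(\cdot/l).$$

The signed density $\varrho_l$ is bounded in absolute value by the radial function

$$\pi_l(v)=CA\big(1+\operatorname{dist}(v,l\mathcal S)\big)^{-D-p-1}.$$

Direct integration gives

$$\int(\Lambda^p+|v|^p)\,\pi_l(v)\,dv\le CA\Lambda^{p+D-1}/\alpha=CAs^{-r}\alpha^{-r-1}. \tag{22}$$

**Step 3: Selecting the dependence on $t$.** Let $j=0$ for the first two choices of $U$, and $j=1$ for the third. Solve the Vandermonde system

$$\sum_{l=1}^Mc_l\,l^{-i}=\delta_{ij},\qquad0\le i<M .$$

Taylor's formula shows that $\sum_lc_l\tilde H(v+t/l)$ equals $\tilde H(v)$ if $j=0$, and $\nabla\tilde H(v)^\top t$ if $j=1$, up to a remainder. For $|t|\le3\alpha$, the gradient of this remainder in $(v,t)$ is $O(A\alpha^{M-1})$.

For the first and third choices of $U$, fix $a=l\Lambda e_1$ and give $b$ the nonnegative density $c_l\varrho_l+|c_l|\pi_l$. Summing these measures over $l$ gives

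$$\int\kappa(v)\,d\mu=\sum_lc_l\tilde H(\Lambda Re_1+t/l)+\sum_l|c_l|(\kappa*\pi_l)(l\Lambda e_1+R^\top t).$$

For the second choice, fix $b=l\Lambda e_D$ and give $a$ that density. This gives

$$\int\kappa(v)\,d\mu=\sum_lc_l\tilde H(\Lambda R^\top e_D-R^\top t/l)+\sum_l|c_l|(\kappa*\pi_l)(l\Lambda e_D-t).$$

Both formulas use that $\kappa*\pi_l$ is radial. The moment bound follows from (22). By (21), the first sum differs from $U$ by a function whose gradient on $\mathcal X$ is $O(A\Lambda\alpha^{M-1})$, which is within the asserted error.

If $t$ is fixed at zero, the second sum is constant and we are done.

Otherwise $D=3$, and the second sum is a function of $R^\top t$ alone or of $t$ alone. Its derivatives through order $M+1$ are bounded by a constant times (22). By Lemma 4, we can cancel its derivatives of orders $1,\dots,M$ at zero, using pairs $(a,0)$ in the first case and pairs $(0,b)$ in the second. This increases the moment bound by at most a constant factor. The remaining gradient is at most $C\alpha^M$ times (22), as required. $\blacksquare$
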